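# A short proof of the moment asymptotics for the smoothed spatial periodogram

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fuentes stated a theorem giving the asymptotic mean, variance and covariance of the smoothed spatial periodogram of a nonstationary Gaussian field, observed on a grid that grows and becomes dense. We derive all three parts from one mean-square approximation, using Plancherel's theorem and the Gaussian fourth-moment identity. We correct one normalizing factor and make explicit the conventions that the statement needs: uniform constants, a normalized amplitude, a smoothing window of width $\rho$ lying in the observed region, and a filter resolved by the grid.

Under the original hypotheses, read in this way, the three formulas hold with errors tending to zero, which is the accuracy asserted in the original proof. The same approximation gives more if the covariance decay condition is imposed on the sampled field itself and, for the variance, the frequency band is narrow and avoids zero. For the usual filters, the variance and covariance errors are then negligible on the scale of the variance. Examples show that this sharper statement is false without the two extra conditions.

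**Key words:** Aliasing, evolutionary spectrum, Gaussian random field, periodogram, shrinking asymptotics.

## 1 Introduction

Priestley (1965, 1966) estimated a slowly changing spectrum by forming a local periodogram and averaging it over nearby times. Priestley and Subba Rao (1969) turned the first two moments of this estimate into a test of stationarity. Fuentes (n.d.) carried the construction over to continuous random fields sampled on a grid; see also Fuentes (2005). Her Theorem 1, which supplies the moments for the spatial test, is the subject of this paper. References to her equations are to the undated manuscript.

Her proof compares the estimate with the periodogram of a tapered lattice process, and then compares the aliased spectrum, and its square, with their continuous versions. The main steps are quoted. The mean comes from Theorem 8.1 of Priestley (1965), the variance and covariance from Priestley (1966), and the periodogram moments from two results of Brillinger (1981).

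The proof below uses none of these results. It rests on one observation: near a location $s$, the filtered data are close in mean square to a stationary process on the whole plane, with spectral density $f_s(\lambda)|\Gamma(\lambda-\omega)|^2$. Here $f_s$ is the local spectrum and $\Gamma$ is the transfer function of the filter. The integral of this density gives the mean, and the integral of its square gives the variance. The integral of a product of two such densities gives the covariance.

The word "asymptotic" needs care here. The variance calculation in the original proof carries a remainder $O(B_g/\rho)$, while its leading term is $O(B_g/\rho^2)$. It therefore asserts only that the difference between the variance and the formula tends to zero. We prove this under the original hypotheses, with the conventions of Section 3.2. Since both quantities tend to zero, an error $o(B_g/\rho^2)$ is much more informative. We prove that too, under two further conditions, and show that neither can be omitted.

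Section 2 recalls the model and describes related work. Section 3 defines the estimate and states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Representation of the process

### 2.1 Spatial spectra

Let $Z$ be a real, centered Gaussian field on $\mathbb R^2$ with

$$Z(x)=\int e^{ix\cdot\lambda}\phi_x(\lambda)\,dY(\lambda),\qquad \phi_x(\lambda)=\int e^{ix\cdot\theta}\,dH_\lambda(\theta),$$

where $Y$ has orthogonal increments and $E|dY|^2=d\mu$ is absolutely continuous. Integrals without limits are over $\mathbb R^2$. The spatial spectral density $f_x$, the local covariance $C_x$ and the characteristic width $B_Z$ are defined by

$$f_x\,d\lambda=|\phi_x|^2d\mu,\qquad C_x(z)=\int e^{iz\cdot\lambda}f_x(\lambda)\,d\lambda,\qquad \frac1{B_Z}=\sup_\lambda\int|\theta|\,|dH_\lambda(\theta)|.$$

The covariance of the field itself is $C(u,v)=E\{Z(u)Z(v)\}$. The only property of $H_\lambda$ that we use is

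$$|\phi_u(\lambda)-\phi_s(\lambda)|\le |u-s|/B_Z, \tag{1}$$

which follows from $|e^{iu\cdot\theta}-e^{is\cdot\theta}|\le|u-s||\theta|$.

### 2.2 Relation to other approaches

The closest earlier simplification is that of Xiang, Ding and Tarokh (2019). For discrete time and compactly supported filters, they obtain a version of Priestley's mean formula by using (1) to freeze the amplitude directly in the time domain. We borrow that step, and make the same inequality absorb the edge effect. Their variance result is an upper bound for a multitaper estimate, so it does not give the constant needed here. Aliasing does not arise in their setting. Mélard and Herteleer (1989) give a different bound for the bias due to nonstationarity.

The variance and covariance formulas go back to Priestley (1966). The fourth-moment identity is due to Isserlis (1918). Splitting a covariance integral into near and distant pairs is standard, and the local averaging that ends the proof of Theorem 2 is van der Corput's device. Conditions on the dependence of the process itself, such as A.6 below, are usual in the theory of locally stationary series; see for instance Dahlhaus and Polonik (2009).

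## 3 Estimating the spatial spectrum

### 3.1 Nonparametric estimate

The field is observed on $G=D\cap\Delta\mathbb Z^2$, where $D=[0,\Delta n_1]\times[0,\Delta n_2]$. For $\omega\in\Pi=[-\pi/\Delta,\pi/\Delta]^2$ put

$$J_s(\omega)=\Delta^2\sum_{u\in G}g(s-u)Z(u)e^{-iu\cdot\omega},\qquad \hat f_x(\omega)=\int W_\rho(x-s)|J_s(\omega)|^2ds .$$

Fuentes's equation (21) has $\Delta$ in place of the cell area $\Delta^2$. That would multiply the estimate by $\Delta^{-2}$ and make its mean diverge, so we correct it.

Her conditions on the two windows are as follows.

**B.1–B.2** The real filter $g$, with transform $\Gamma(\theta)=\int g(v)e^{-iv\cdot\theta}dv$, satisfies $(2\pi)^2\int g^2=\int|\Gamma|^2=1$ and $B_g=\int|v||g(v)|\,dv<B_Z$.

**C.1–C.5** The window $W_\rho$ is nonnegative, square integrable and vanishes at infinity. Also $\int W_\rho=1$, and $(2\pi)^2\rho^2\int W_\rho^2\to\kappa$ as $\rho\to\infty$.

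By Plancherel's theorem, $\kappa$ is the constant that she calls $C$.

### 3.2 Shrinking asymptotics

Limits are taken along a sequence in which the field, grid, windows, locations $x,y$ and frequencies $\omega,\omega'\in\Pi$ may all vary. The letter $K$ denotes constants independent of locations, frequencies and the position in the sequence. Fuentes's hypotheses, with the uniformity that her proof uses, are:

**A.1** $f_s(\lambda)\le K(1+|\lambda|)^{-\tau}$ for a fixed $\tau>2$.

**A.2** $\int|z||C_s(z)|\,dz\le K$. In particular, $f_s$ is uniformly Lipschitz in $\lambda$.

**A.3** $\Delta\to0$, $\Delta n_1\to\infty$, $\Delta n_2\to\infty$, and $n_1/n_2$ has a positive limit.

**A.4** $B_g/B_Z\to0$.

**A.5** $B_g/\rho\to0$.

The original statement leaves four matters informal. We fix them by standing conventions.

**S.1** *The amplitude is normalized:* $\mu(\mathbb R^2)\le K$.

**S.2** *The window has width $\rho$:* $\rho\to\infty$, and the shapes $\rho^2W_\rho(\rho\,\cdot)$ stay in a compact subset of $L^1\cap L^2$. A single fixed shape is the usual case.

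**S.3** *The window lies in the observed region:* $\int_DW_\rho(x-s)\,ds\to1$, and likewise for $y$.

**S.4** *The grid resolves the filter.* Let $g_t$ be the step function equal to $g(t-u)$ on the square of side $\Delta$ centered at $t-u$, for each $u\in\Delta\mathbb Z^2$. Then $\sup_t\|g_t-g\|_2\to0$ and $\int|v||g_t(v)|\,dv\le KB_g$.

Convention S.1 holds under Priestley's normalization $\phi_0\equiv1$. Without a normalization A.4 says nothing, because replacing $(\phi,Y)$ by $(\phi/c,cY)$ multiplies $B_Z$ by $c$ and leaves $Z$ unchanged. Convention S.2 gives a meaning to the "effective width" in the original statement. Without S.3 the window could average over places with no data. Some form of S.4 is needed even for the mean: multiplying $g(v)$ by $\cos(2\pi v_1/\Delta)$ displaces $\Gamma$ by $\pm2\pi/\Delta$, but merely multiplies $J_s$ by $\cos(2\pi s_1/\Delta)$.

We write "$d\gg$ bandwidth" to mean $\int_{|\theta|\ge d/2}|\Gamma|^2\to0$. The next two conditions are used only for the sharper error terms.

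**A.6** $\Delta^2\sum_{v\in G}|u-v||C(u,v)|\le K$ for all $u\in G$.

**A.7** Every fixed $d>0$ is $\gg$ bandwidth, and so is $2|\omega|$.

**Theorem 1.** *Assume B.1–B.2, C.1–C.5 and A.1–A.5, with the conventions S.1–S.4. Put*

$$\tilde f_x(\lambda)=\int f_{x-s}(\lambda)W_\rho(s)\,ds,\qquad \widetilde{f^2_x}(\omega)=\frac{\int f^2_{x-s}(\omega)W_\rho^2(s)\,ds}{\int W_\rho^2(s)\,ds}.$$

*Then the following hold with errors $e_1,e_2,e_3\to0$.*

*(i)* $\displaystyle E\hat f_x(\omega)=\int\tilde f_x(\omega+\theta)|\Gamma(\theta)|^2d\theta+e_1.$

*(ii)* $\displaystyle \operatorname{var}\hat f_x(\omega)=\frac{\kappa}{\rho^2}\,\widetilde{f^2_x}(\omega)\int|\Gamma(\theta)|^4d\theta+e_2.$

*(iii)* $\operatorname{cov}\{\hat f_x(\omega),\hat f_y(\omega')\}=e_3$, *if either $|x-y|/\rho\to\infty$ or, for both signs,*

$$\int|\Gamma(\lambda-\omega)|^2|\Gamma(\lambda\pm\omega')|^2d\lambda=o(B_g). \tag{2}$$

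*Condition (2) holds when $|\omega\pm\omega'|\gg$ bandwidth.*

*Moreover, $e_3=o(B_g/\rho^2)$ under A.6, and $e_2=o(B_g/\rho^2)$ under A.6 and A.7.*

Parts (ii) and (iii) are special cases of one formula. Define

$$V=(2\pi)^2\sum_\pm\iint W_\rho(x-s)W_\rho(y-s)\,f_s^2(\lambda)\,|\Gamma(\lambda-\omega)|^2|\Gamma(\lambda\pm\omega')|^2\,d\lambda\,ds. \tag{3}$$

**Theorem 2.** *Under the hypotheses of Theorem 1, $\operatorname{cov}\{\hat f_x(\omega),\hat f_y(\omega')\}$ tends to zero and is at least $V-o(B_g/\rho^2)$. If A.6 also holds, it equals $V+o(B_g/\rho^2)$.*

The usual filters have the form $g(v)=h^{-1}g^\circ(v/h)$, with $g^\circ$ fixed, compactly supported and Riemann integrable. For these, S.4 holds when $\Delta/h\to0$, and A.7 holds when $h\to\infty$ and $h|\omega|\to\infty$. Both $B_g$ and $\int|\Gamma|^4$ are constant multiples of $h^2$. Hence, if the spectrum is bounded below at the frequencies concerned, the sharper bounds say that the variance divided by its formula tends to one and that the correlation in (iii) tends to zero.

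Condition A.6 is A.2 for the covariance of the data. For a stationary field it is the Riemann-sum form of A.2, which is the form used in Fuentes's equations (37)–(38). It also holds for her Matérn model with positive amplitude and parameters in a compact subset of $(0,\infty)^3$. There $C(u,v)=\int e^{i(u-v)\cdot\lambda}(f_uf_v)^{1/2}d\lambda$, and four integrations by parts give $|C(u,v)|\le K(1+|u-v|)^{-4}$.

## 4 The sharper bounds need extra conditions

This section is not used in the proofs.

### 4.1 Condition A.7

At $\omega=\omega'=0$ the two terms of (3) coincide. So, under A.6 and with a narrow band, the variance is asymptotically twice the formula in (ii). This is the classical doubling at frequency zero.

Next fix $g$, and let $Z$ be stationary with a Schwartz spectral density vanishing only at $\pm\omega$. The formula in (ii) is zero, while Theorem 2 gives a variance of exact order $B_g/\rho^2$.

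### 4.2 Condition A.6

Let $h\to\infty$ through the integers, and set

$$L=h^6,\qquad \rho=L/\sqrt h,\qquad \Delta=1/h,\qquad D=[0,3L]^2,$$

$$x=(L,L),\qquad y=(L,2L),\qquad \omega=\omega'=(1,1).$$

Let $g=(4\pi h)^{-1}$ on $[-h,h]^2$ and zero elsewhere, and let $W_\rho$ be uniform on $[-\rho/2,\rho/2]^2$. Choose nonzero, smooth, even functions $\psi_0,\psi_1\ge0$ with disjoint compact supports and $\psi_0(\omega)=1$. Let $Y$ be Hermitian Gaussian white noise on a centered disc containing both supports, and put

$$\phi_u(\lambda)=\psi_0(\lambda)+L^{-1/2}\psi_1(\lambda)\{2+m(u)\cos(u\cdot\lambda)\},\qquad m(u)=e^{-|u|^2/L^2}\cos(u\cdot\omega).$$

Thus $\phi_u=f_u^{1/2}$, and $H_\lambda$ has most of its mass at the origin. The fields $Z_j(u)=\int e^{iu\cdot\lambda}\psi_j\,dY$ are independent and stationary, with Schwartz covariances $c_j$, and

$$Z(u)=Z_0(u)+L^{-1/2}\left[2Z_1(u)+\tfrac12m(u)\{Z_1(2u)+Z_1(0)\}\right].$$

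We have $B_g\asymp h^2$ and $1/B_Z\le KL^{-1/2}=Kh^{-3}$, so A.4 and A.5 hold. The function $C_u$ is a bounded combination of $c_0$ and $c_1$, plus translates of $c_1$ by $\pm u$ and $\pm2u$ with coefficients $O(|m(u)|/L)$. Since $|u||m(u)|\le L$, A.2 holds. The other hypotheses of Theorem 1, and A.7, are immediate.

Let $u$ and $v$ lie within $\rho$ of $\{x,y\}$. For large $h$, the lags $u$, $v$, $u-2v$ and $v-2u$ all have length at least $L/2$, and $|u-v|\le2L$. Hence

$$C(u,v)=\frac{c_1(0)}{4L}\,m(u)m(v)+O\{(1+|u-v|)^{-4}\}.$$

Split $E\{J_s(\omega)\overline{J_t(\pm\omega)}\}=R_1+R_2$ accordingly, for $s$ and $t$ in the two smoothing windows.

Since $e^{-iu\cdot\omega}\cos(u\cdot\omega)=\frac12+\frac12e^{-2iu\cdot\omega}$, the sum $\Delta^2\sum_ug(s-u)m(u)e^{-iu\cdot\omega}$ has modulus of exact order $h$. So $|R_1|\asymp h^2/L$. Also $|R_2|\le K$ and $\int|R_2|\,dt\le Kh^2$, so the average of $|R_2|^2$ over any pair of the windows is $O(h^2/\rho^2)$.

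By the identity (11) below, the two variances and the covariance of $\hat f_x(\omega)$ and $\hat f_y(\omega)$ all have exact order $h^4/L^2=h^3/\rho^2$. The formula in (ii) has order $h^2/\rho^2$, so it is too small by an unbounded factor. The correlation stays away from zero although $|x-y|/\rho\to\infty$.

## 5 Conclusions and final remarks

One local stationary approximation accounts for all three parts of Fuentes's theorem. Hypotheses A.1–A.5 control the field only locally, and they determine the contribution of nearby periodogram values to the variance. Distant values can only add to it. Condition A.6 makes their contribution negligible, and without it the variance used in the test of stationarity can be too small. Like the original statement, ours gives no rates of convergence, and we do not claim the intermediate remainder orders displayed in the original proof.

## Appendix: Proofs

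Write $\|\xi\|=(E|\xi|^2)^{1/2}$ for a random variable $\xi$, and put

$$b=B_g^{1/2},\qquad p(s)=W_\rho(x-s),\qquad q(s)=W_\rho(y-s),\qquad X_t(\omega)=e^{it\cdot\omega}J_t(\omega).$$

Then $\hat f_x(\omega)=\int p(s)|X_s(\omega)|^2ds$, and $b/\rho\to0$. Constants $K$ never depend on the parameter $M$ introduced below.

*The filter.* Splitting at $|v|=b$ gives $\|k\|_1\le\sqrt\pi\,b\|k\|_2+b^{-1}\int|v||k(v)|\,dv$ for any function $k$. Apply this to $g$ and $g_t$. With S.4 and the convexity of $|v|$ on each cell, we get

$$|\Gamma|\le\|g\|_1\le Kb,\qquad \Delta^2\sum_{u\in\Delta\mathbb Z^2}(b+|t-u|)\,|g(t-u)|\le Kb^2. \tag{4}$$

*The window.* We have $\|p\|_2\le K/\rho$. For shifts $z$ and measurable sets $A$,

$$\begin{aligned}
&\|p(\cdot-z)-p\|_1+\rho\|p(\cdot-z)-p\|_2\to0&&\text{if } z/\rho\to0,\\
&\rho\|p1_A\|_2\to0&&\text{if }\textstyle\int_Ap\to0,\\
&\rho^2\textstyle\int pq\to0&&\text{if }|x-y|/\rho\to\infty.
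\end{aligned}\tag{5}$$

The same holds with $p$ and $q$ exchanged. For one fixed shape these are standard properties of a function in $L^1\cap L^2$. They pass to the compact set in S.2 by taking a finite $\varepsilon$-net.

Let $\ell=(B_g\rho)^{1/2}$, so that $B_g/\ell=\ell/\rho\to0$. Let $D_0$ be the set of points at distance at least $\ell$ from $D^c$. Every point outside $D_0$ is sent into $D^c$ by one of the four axis-parallel shifts of length $\ell$. Hence S.3 and (5) give

$$\int_{D_0^c}p\to0,\qquad \rho\|p1_{D_0^c}\|_2\to0. \tag{6}$$

**Lemma.** *For all $t$ and all $\omega\in\Pi$, $\|X_t(\omega)\|\le K\min(1,b)$. For each fixed $M$, uniformly in $s\in D_0$, $|t-s|\le Mb$ and $\omega\in\Pi$,*

$$\Big\|X_t(\omega)-\int e^{it\cdot\lambda}\,\Gamma(\lambda-\omega)\,\phi_s(\lambda)\,dY(\lambda)\Big\|\to0. \tag{7}$$

*Proof.* First we freeze the amplitude. Let $Z^s(u)=\int e^{iu\cdot\lambda}\phi_s\,dY$. By (1) and S.1, $\|Z(u)-Z^s(u)\|\le K|u-s|/B_Z$. By A.1, $\|Z(u)\|\le K$ and $\|Z^s(u)\|\le K$. If $s\in D_0$ and $u\notin D$, then $|u-s|\ge\ell$. So for $s\in D_0$ and all $u$,

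$$\|Z(u)1_D(u)-Z^s(u)\|\le K|u-s|\,(B_Z^{-1}+\ell^{-1}).$$

By the triangle inequality and (4), $X_t(\omega)$ is therefore within $K(1+M)B_g(B_Z^{-1}+\ell^{-1})=o(1)$ of

$$\Delta^2\sum_{u\in\Delta\mathbb Z^2}g(t-u)e^{i(t-u)\cdot\omega}Z^s(u)=\int e^{it\cdot\lambda}\,\Gamma_t(\lambda-\omega)\,\phi_s(\lambda)\,dY(\lambda), \tag{8}$$

where $\Gamma_t(\theta)=\Delta^2\sum_ug(t-u)e^{-i(t-u)\cdot\theta}$. To obtain (7) it remains to show that

$$\int|(\Gamma_t-\Gamma)(\lambda-\omega)|^2f_s(\lambda)\,d\lambda\to0 .$$

Consider first $\lambda\notin\frac12\Pi$. By Parseval's identity, $|\Gamma_t|^2$ has integral $(2\pi)^2\|g_t\|_2^2\le K$ over any translate of $\Pi$. Tiling the plane by the sets $\Pi+2\pi Q/\Delta$ and using A.1 gives

$$\int_{\lambda\notin\frac12\Pi}|\Gamma_t(\lambda-\omega)|^2f_s(\lambda)\,d\lambda\le K\Delta^\tau\Big(1+\sum_{Q\in\mathbb Z^2\setminus\{0\}}|Q|^{-\tau}\Big)\to0. \tag{9}$$

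The same bound holds for $\Gamma$.

For $\lambda\in\frac12\Pi$ we have $\lambda-\omega\in\frac32\Pi$. The Fourier transform of $g_t$ is $\Gamma_t(\theta)\prod_{j=1}^2\sin(\Delta\theta_j/2)/(\Delta\theta_j/2)$, and the product exceeds $1/12$ on $\frac32\Pi$. Also $\Gamma$ is the average of $\Gamma_{t'}$ as $t'$ ranges over one cell. Plancherel's theorem and S.4 give

$$\|\Gamma_t-\Gamma\|_{L^2(\frac32\Pi)}\le24\pi\sup_{t'}\|g_t-g_{t'}\|_2\to0 .$$

As $f_s\le K$, this proves (7).

Finally, (4) gives $\|X_t(\omega)\|\le Kb$ for every $t$. Also $X_t(\omega)$ is within $KB_g/B_Z$ of the sum in (8) taken with $s=t$ and restricted to $u\in G$. Deleting terms from $\Gamma_t$ preserves the Parseval bound, and hence (9). So the restricted sum has norm at most $K$. ∎

**Proof of Theorem 1, part (i):**

Take $t=s$ in the Lemma. Uniformly in $s\in D_0$,

$$E|X_s(\omega)|^2=\int f_s(\omega+\theta)|\Gamma(\theta)|^2d\theta+o(1).$$

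The expectation and the integral are bounded for all $s$. Integrate against $p(s)$ and use (6). ∎

**Proof of Theorem 2:**

Put

$$R(t,t')=E\{X_t(\omega)\overline{X_{t'}(\omega')}\},\qquad r_s(z)=\int e^{iz\cdot\lambda}\,\Gamma(\lambda-\omega)\overline{\Gamma(\lambda-\omega')}\,f_s(\lambda)\,d\lambda .$$

Both are bounded by $K\min(1,b^2)$, the first by the Lemma and the second by A.1, B.1 and (4). By (7), for fixed $M$,

$$R(t,t')=r_s(t-t')+o(1)\quad\text{uniformly for } s\in D_0,\ \ |t-s|,|t'-s|\le Mb. \tag{10}$$

Centered, jointly Gaussian complex variables satisfy Isserlis's identity

$$\operatorname{cov}(|\xi|^2,|\eta|^2)=|E\xi\bar\eta|^2+|E\xi\eta|^2. \tag{11}$$

Since $\overline{X_t(\omega')}=X_t(-\omega')$, the covariance in the theorem is $T(\omega')+T(-\omega')$, where

$$T(\omega')=\iint p(s)\,q(s-z)\,|R(s,s-z)|^2\,ds\,dz .$$

By Plancherel's theorem in $z$, $V=T_0(\omega')+T_0(-\omega')$, where

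$$T_0(\omega')=\iint p(s)\,q(s)\,|r_s(z)|^2\,ds\,dz .$$

We compare $T$ with $T_0$.

*Near pairs, $|z|\le Mb$.* By (10) and the Cauchy–Schwarz inequality, the two integrals over $s$ differ by at most

$$K\|p\|_2\|q(\cdot-z)-q\|_2+K\|p1_{D_0^c}\|_2\|q\|_2+o(1)\|p\|_2\|q\|_2 .$$

By (5) and (6), this is $o(\rho^{-2})$ uniformly in such $z$. So the near parts of $T$ and $T_0$ differ by $o(b^2/\rho^2)$.

*Distant pairs, $|z|>Mb$.* From the definitions,

$$|r_s(z)|\le\iint|g(v)|\,|C_s(z-v+v')|\,|g(v')|\,dv\,dv',$$

$$|R(s,t)|\le\Delta^4\sum_{u,v\in G}|g(s-u)|\,|C(u,v)|\,|g(t-v)| .$$

In each line, the lag $|z|$ or $|s-t|$ is at most the sum of the three lags on the right. Since $C_s$ and $C$ are bounded, A.2 and A.6 remain true with weights $1+|z|$ and $1+|u-v|$. Thus (4) gives

$$\int|z||r_s(z)|\,dz\le Kb^2(1+b)\qquad\text{and, under A.6,}\qquad\int|s-t||R(s,t)|\,dt\le Kb^2(1+b).$$

Multiplying by $K\min(1,b^2)/(Mb)$ yields

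$$\int_{|z|>Mb}|r_s(z)|^2dz\le\frac{Kb^2}M\qquad\text{and, under A.6,}\qquad\int_{|s-t|>Mb}|R(s,t)|^2dt\le\frac{Kb^2}M .$$

By symmetry, the last bound also holds with $ds$ in place of $dt$. So the distant part of $T_0$ is at most $Kb^2/(M\rho^2)$. Under A.6 the same is true of $T$, because $2p(s)q(t)\le p(s)^2+q(t)^2$.

Take the limit along the sequence and then let $M\to\infty$. Under A.6 this gives $T=T_0+o(b^2/\rho^2)$. Without A.6 it gives $T\ge T_0-o(b^2/\rho^2)$, since the distant part of $T$ is nonnegative.

*Convergence to zero without A.6.* By Cauchy–Schwarz it suffices to treat the variance. Let $F_t=|X_t(\omega)|^2-E|X_t(\omega)|^2$, so that $\|F_t\|\le K$ by (11). Let $F^M_s$ be the average of $F_t$ over the disc $|t-s|\le Mb$. By the first line of (5),

$$\{\operatorname{var}\hat f_x(\omega)\}^{1/2}=\Big\|\int p(s)F_s\,ds\Big\|\le\int p(s)\,\|F^M_s\|\,ds+o(1).$$

Plancherel's theorem and (4) give $\int|r_s|^2\le Kb^2$. Apply (11), and (10) with $\omega'=\pm\omega$. Uniformly in $s\in D_0$,

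$$\|F^M_s\|^2\le\frac{Kb^2}{\pi M^2b^2}+o(1).$$

With (6), the standard deviation has upper limit at most $K/M$ for every $M$. ∎

**Proof of Theorem 1, parts (ii) and (iii):**

By (4), $\int|\Gamma|^4\le KB_g$, so the main term in (ii) tends to zero. Theorem 2 then gives $e_2\to0$ and $e_3\to0$.

Every $\lambda$ is at distance at least $|\omega\pm\omega'|/2$ from one of the points $\omega$ and $\mp\omega'$. Since $|\Gamma|^2\le KB_g$, the integral in (2) is at most

$$KB_g\int_{|\theta|\ge|\omega\pm\omega'|/2}|\Gamma(\theta)|^2d\theta. \tag{12}$$

Hence (2) holds when $|\omega\pm\omega'|\gg$ bandwidth.

Now assume A.6. By Theorem 2 it suffices to evaluate $V$ up to $o(B_g/\rho^2)$.

For (ii), take $y=x$ and $\omega'=\omega$, and assume A.7. By (12), the term of (3) containing $\Gamma(\lambda+\omega)$ is $o(B_g/\rho^2)$. In the other term, $f_s^2$ is uniformly bounded and Lipschitz, so

$$\int|f_s^2(\omega+\theta)-f_s^2(\omega)|\,|\Gamma(\theta)|^4d\theta\le KB_g\int\min(1,|\theta|)\,|\Gamma(\theta)|^2d\theta=o(B_g).$$

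Therefore

$$V=(2\pi)^2\Big(\int W_\rho^2\Big)\,\widetilde{f_x^2}(\omega)\int|\Gamma|^4+o(B_g/\rho^2),$$

and C.5 gives $e_2=o(B_g/\rho^2)$.

For (iii), each term of (3) is at most $K\int pq$ times an integral of the form (2). The first factor is $O(\rho^{-2})$ and the second is $O(B_g)$. If $|x-y|/\rho\to\infty$, the first is $o(\rho^{-2})$ by (5). If (2) holds, the second is $o(B_g)$. In either case $e_3=o(B_g/\rho^2)$. ∎

## References

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory.* Expanded edition. Holden-Day, San Francisco.

Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. *Bernoulli*, **15**, 1–39. arXiv:0902.1448.

Fuentes, M. (n.d.). Modeling and prediction of nonstationary spatial processes. Manuscript, Statistics Department, North Carolina State University.

Fuentes, M. (2005). A formal test for nonstationarity of spatial stochastic processes. *Journal of Multivariate Analysis*, **96**, 30–54.

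Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, **12**, 134–139.

Mélard, G. and Herteleer, A. (1989). Contributions to evolutionary spectral theory. *Journal of Time Series Analysis*, **10**, 41–63.

Priestley, M. B. (1965). Evolutionary spectra and non-stationary processes. *Journal of the Royal Statistical Society, Series B*, **27**, 204–237.

Priestley, M. B. (1966). Design relations for non-stationary processes. *Journal of the Royal Statistical Society, Series B*, **28**, 228–240.

Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. *Journal of the Royal Statistical Society, Series B*, **31**, 140–149.

Xiang, Y., Ding, J. and Tarokh, V. (2019). Estimation of the evolutionary spectra with application to stationarity test. *IEEE Transactions on Signal Processing*, **67**. doi:10.1109/TSP.2018.2890369. arXiv:1802.09053.
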